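\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newtheorem{q}{Question}

\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\Gam}{\operatorname{Gamma}}
\newcommand{\Dir}{\operatorname{Dirichlet}}
\newcommand{\Tu}{\overline T}
\newcommand{\Tl}{\underline T}
\newcommand{\Th}{\widehat T}
\numberwithin{equation}{section}

\begin{document}

\title{How many observations do Dempster's polytopes need to locate a mean?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Dempster's method for $K$ categories and $N$ observations, the mean of a statistic is known only to lie in a random interval, the image of a random polytope. For positive counts, we show that the point of the polytope maximizing a generic log-linear function is an explicit mixture of Dirichlet variables indexed by spanning trees. This gives a formula, with error bounds, for the expected endpoints of the interval. Suppose that $K\to\infty$, $N/K\to\infty$, and the category probabilities and the statistic have a nondegenerate limiting profile with bounded moments. Then each endpoint follows the usual normal approximation, shifted outward by an explicit constant times $K/N$. In this setting the lower and upper probabilities for the mean merge if and only if $N/K^2\to\infty$.
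\end{abstract}

\maketitle

\section{Introduction}

Diaconis and Wang \cite{DW21} find the exact worst-case convergence rate of the Gibbs sampler of Jacob, Gong, Edlefsen and Dempster \cite{JGED21} for two categories. Their formula is an equality, so what is left to improve is the range of problems that can be handled. In their Question 2 they ask whether the method could one day be run on $100$ shuffles of a deck of cards, where there are $52!$ categories and one examines a few features of each shuffle.

This note proves a sharp lower bound that limits such an extension. The bound concerns the stationary distribution rather than the mixing time, so no improvement of the sampler can remove it. We take up three questions:
\begin{enumerate}
\item What is the law of an extreme point of the random polytope?
\item How far apart are the lower and upper values of the mean of a feature?
\item How many observations are needed before the method says anything about that mean?
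\end{enumerate}

Here is the model, in the form given in \cite[Section 3.2]{JGED21}. Let $K\ge2$, let $\Delta$ be the simplex of probability vectors on $[K]=\{1,\dots,K\}$, and let the data $x_1,\dots,x_N\in[K]$ have counts $N_1,\dots,N_K$.
\begin{enumerate}
\item Draw $u_1,\dots,u_N$ independently and uniformly from $\Delta$. For $N_k>0$ and $\ell\ne k$, put $\eta_{k\ell}=\min\{u_{n,\ell}/u_{n,k}:x_n=k\}$.
\item Form the polytope $\cF=\{\theta\in\Delta:\theta_\ell\le\eta_{k\ell}\theta_k\text{ for all such }k,\ell\}$, and condition on $\cF\neq\emptyset$.
\end{enumerate}
A feature is a vector $T\in\mathbb R^K$. Write
\[
\Th=\frac1N\sum_kN_kT_k,\qquad \Tl=\min_{\theta\in\cF}\theta\cdot T,\qquad \Tu=\max_{\theta\in\cF}\theta\cdot T .
\]
The assertion $\theta\cdot T>y$ has lower probability $\bP(\Tl>y)$ and upper probability $\bP(\Tu>y)$. Their difference is Dempster's probability of ``don't know''.

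Theorem \ref{thm:tree} answers the first question for log-linear directions. It extends the $\Beta(N_1+1,N_2)$ stationary law in \cite{DW21}, as well as Dempster's laws for a single coordinate \cite{Dem72}. Theorem \ref{thm:finite} deduces two-sided bounds on $\bE\Tu$ for every data set. They are informative when most counts are large.

The main result, Theorem \ref{thm:limit}, is easiest to read for data from the uniform law. Suppose that $K\to\infty$ and $N/K\to\infty$. Suppose also that the centered feature has bounded sixth moment and converges in law to $X$, with variance $\sigma^2>0$. Then, in distribution,
\begin{equation}\label{eq:intro}
\Tu=\Th+\frac{\sigma Z}{\sqrt N}+(\kappa+o_P(1))\frac KN,\qquad
\kappa=\sum_{m\ge1}\frac{m^{m-2}e^{-m}}{m!}\,\bE(X_1+\dots+X_m)^+ ,
\end{equation}
where $Z$ is asymptotically standard normal and the $X_j$ are independent copies of $X$. The same holds for $\Tl$ with $-\kappa$. Theorem \ref{thm:test} turns this into sample sizes, under similar regularity assumptions. The method agrees with the normal approximation only when $N\gg K^2$. To detect a bias $\delta$ with $1/K\ll\delta\ll1$ in a nearly uniform law, it needs asymptotically $\kappa K/\delta$ observations.

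\section{A law on trees}

Write $(a)_n=a(a+1)\cdots(a+n-1)$, with $(a)_0=1$. For $S\subseteq[K]$ put $N_S=\sum_{k\in S}N_k$, and likewise for other vectors. We use Cayley's formula for a sum over the trees on $[K]$ (see \cite{Pit02}):
\begin{equation}\label{eq:cayley}
\sum_\tau\prod_k y_k^{\deg_\tau(k)-1}=(y_1+\dots+y_K)^{K-2}.
\end{equation}

A uniform point of $\Delta$ is a normalized vector of independent exponentials. So before conditioning, the rows of $\eta$ are independent and $\bP(\eta_{k\ell}>y_\ell\text{ for all }\ell\ne k)=(1+\sum_{\ell\ne k}y_\ell)^{-N_k}$. We may therefore take
\begin{equation}\label{eq:eta}
\eta_{k\ell}=E_{k\ell}/G_k,\qquad E_{k\ell}\sim\operatorname{Exp}(1),\quad G_k\sim\Gam(N_k),
\end{equation}
with all variables independent. This defines $\cF$ for real counts, and lets us treat empty categories by continuity.

\begin{lem}\label{lem:zero}
Replace every zero count by $\varepsilon$. As $\varepsilon\downarrow0$, the resulting polytope converges in law to $\cF$ in the Hausdorff metric.
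\end{lem}

\begin{proof}
Couple the new variables $G_k$ so that they decrease to $0$. Before conditioning, the polytopes $\cF_\varepsilon$ increase, and their union is the set of points of $\cF$ with positive coordinates. This set is dense in $\cF$, because observed coordinates are always positive and an unobserved coordinate can be raised slightly from $0$. Hence the events $\{\cF_\varepsilon\ne\emptyset\}$ increase to $\{\cF\ne\emptyset\}$, and $\cF_\varepsilon\to\cF$ on that event.
\end{proof}

Call $c\in\mathbb R^K$ \emph{generic} if $\sum_kc_k=0$ and $c_S\ne0$ for every proper nonempty $S$. Deleting an edge of a spanning tree splits $[K]$ into two \emph{sides}. We direct the edge toward the side $S$ with $c_S>0$, and write $o_k$ and $i_k$ for the resulting out-degree and in-degree of $k$. Put
\[
\zeta(S)=\frac{\Gamma(N_S+|S|-1)}{\Gamma(N_S+1)} .
\]

\begin{thm}\label{thm:tree}
Let all counts be positive and let $c$ be generic. Almost surely $\sum_kc_k\log\theta_k$ has a unique maximizer $\theta^c$ in $\cF$. The constraints that are tight at $\theta^c$ form a spanning tree $\tau^c$, directed as above, and
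\begin{equation}\label{eq:tree}
\bP(\tau^c=\tau)=\frac1{\zeta([K])}\prod_k\frac{(N_k)_{o_k}(N_k)_{i_k}}{N_k}.
\end{equation}
Given $\tau^c$, the point $\theta^c$ is $\Dir(N_1+i_1,\dots,N_K+i_K)$. Given $\tau^c$ and $\theta^c$, the ratios $G_k/\theta^c_k$ are independent $\Gam(N_k+o_k)$ variables.
\end{thm}

\begin{proof}
In the coordinates $v_k=\log(\theta_k/\theta_K)$, the set $\cF$ is the bounded polyhedron $\{v_\ell-v_k\le\log\eta_{k\ell}\}$ in $\mathbb R^{K-1}$. Draw an arc $k\to\ell$ when this constraint is tight. Since $\eta$ has a density, almost surely there is no point whose tight arcs contain a cycle. Here directions are ignored, and two opposite arcs count as a cycle. Thus the tight arcs at each vertex form a spanning tree. If $S(k,\ell)$ is the side containing the head $\ell$, then
\begin{equation}\label{eq:flow}
\sum_kc_kv_k=\sum_{k\to\ell}c_{S(k,\ell)}\,(v_\ell-v_k).
\end{equation}
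Indeed, this holds when $v$ is constant or the indicator of a side, and those vectors span $\mathbb R^K$. The $K-1$ differences on the right are linear coordinates, and near the vertex the only constraints are upper bounds on them. So the vertex is a maximizer exactly when its tree is directed by $c$, and it is then the only maximizer.

Fix $\tau$, directed by $c$, and work before conditioning on $\cF\ne\emptyset$. The equations $\theta_\ell/\theta_k=\eta_{k\ell}$ on the arcs of $\tau$ determine a point $\theta$. Up to a null set, $\{\cF\ne\emptyset,\ \tau^c=\tau\}$ is the event that this point satisfies the other constraints. Given $G$, each of those holds with probability $e^{-G_k\theta_\ell/\theta_k}$. On an arc of $\tau$, the density of $\log\eta_{k\ell}$ is the same exponential times $G_k\theta_\ell/\theta_k$. The map from $v$ to its differences along $\tau$ has determinant $\pm1$, and $dv=d\theta/\prod_k\theta_k$, where $d\theta=d\theta_1\cdots d\theta_{K-1}$. Therefore
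\[
\bP(\cF\ne\emptyset,\ \tau^c=\tau,\ \theta^c\in d\theta\mid G)=\prod_kG_k^{o_k}\,e^{-G_k(1-\theta_k)/\theta_k}\,\theta_k^{i_k-o_k-1}\,d\theta .
\]
After multiplying by the density of $G$, the dependence on $G_k$ is $G_k^{N_k+o_k-1}e^{-G_k/\theta_k}$. This proves the last assertion. Integrating out $G$ leaves
\begin{equation}\label{eq:density}
\prod_k(N_k)_{o_k}\,\theta_k^{N_k+i_k-1}\,d\theta ,
\end{equation}
which gives the Dirichlet law. Its total mass is $\prod_k(N_k)_{o_k}\Gamma(N_k+i_k)/\Gamma(N+K-1)$.

It remains to divide by $\bP(\cF\ne\emptyset)$. This number does not depend on $c$, so take $c=(K-1,-1,\dots,-1)$, for which all arcs point toward category $1$. By \eqref{eq:cayley}, the sum of \eqref{eq:density} over $\tau$ is then
\begin{equation}\label{eq:root}
N_2\cdots N_K\;\theta_1\prod_k\theta_k^{N_k-1}\,d\theta .
\end{equation}
Hence $\bP(\cF\ne\emptyset)=\prod_k\Gamma(N_k+1)/\Gamma(N+1)$, and \eqref{eq:tree} follows.
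\end{proof}

The theorem says that $\theta^c$ is a Dirichlet draw based on the data and $K-1$ extra observations, which the tree places at the heads of its arcs.

For $c=(K-1,-1,\dots,-1)$, a path of tight arcs leads from every $k$ to $1$. So $\theta^c$ maximizes every ratio $\theta_1/\theta_k$, and hence maximizes $\theta_1$. Its law is given by \eqref{eq:root}. Likewise $\theta^{-c}$ minimizes $\theta_1$, and there $i_1=0$ and all other $i_k=1$. This recovers Dempster's formulas \cite{Dem72}:
\begin{equation}\label{eq:dempster}
\max_{\cF}\theta_k\sim\Beta(N_k+1,N-N_k),\qquad \min_{\cF}\theta_k\sim\Beta(N_k,N-N_k+K-1).
\end{equation}

\begin{eg}[A $2\times2$ table]
The log odds ratio has $c=(1,-1,-1,1)$, which is not generic. If $c'$ is generic and close to $c$, then $c'_S>0$ implies $c_S\ge0$. By \eqref{eq:flow}, $\theta^{c'}$ also maximizes the log odds ratio. So for positive counts, the upper probability of positive association is a weighted sum of $16$ Dirichlet probabilities, one for each tree. The same is true of the lower probability. In \cite{JGED21} such probabilities are found by running the Gibbs sampler.
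\end{eg}

\section{The expected endpoints}

In the two lemmas of this section all counts are positive. The weights \eqref{eq:tree} sum to one for every generic $c$. Applying this to pieces of the tree gives a useful lower bound.

\begin{lem}\label{lem:cut}
Let $c$ be generic. Partition $[K]$ into blocks $S_0,\dots,S_r$, and fix edges $\{k_j,\ell_j\}$, $1\le j\le r$, that join the blocks into a tree. The probability that $\tau^c$ consists of these edges and a spanning tree of each block is at least
\[
\frac{\zeta(S_0)\cdots\zeta(S_r)}{\zeta([K])}\prod_{j=1}^rN_{k_j}N_{\ell_j}.
\]
\end{lem}

\begin{proof}
For $k\in S_j$, let $c^j_k$ be $c_k$ plus the sum of $c$ over all blocks that lie beyond the fixed edges at $k$. This does not depend on the trees inside the blocks. The vector $c^j$ is generic on $S_j$, and it directs the edges inside $S_j$ as $c$ does. Since $(a)_{n+1}\ge a\,(a)_n$, adding the edge $\{k_j,\ell_j\}$ multiplies the product in \eqref{eq:tree} by at least $N_{k_j}N_{\ell_j}$. By Theorem \ref{thm:tree} for the categories in $S_j$, the products for the trees on $S_j$ sum to $\zeta(S_j)$. This also holds for a block $\{k\}$, where both sides are $1/N_k$.
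\end{proof}

From now on put
\[
p_k=N_k/N,\qquad w_k=Kp_k,\qquad t_k=T_k-\Th,\qquad c_k=p_kt_k,\qquad h_k=\min\{2,N_k^{-1/2}\}.
\]
For positive counts, $c$ is generic unless $T$ lies in one of finitely many hyperplanes. The next lemma shows that $\theta^c$ nearly maximizes the linear function $\theta\cdot T$.

\begin{lem}\label{lem:linear}
If $c$ is generic, then $\Tu\ge\theta^c\cdot T$ and
\[
\bE(\Tu-\theta^c\cdot T)\le\frac1N\sum_k|t_k|\,(1+w_k)\Big(h_k+\frac KN\Big).
\]
\end{lem}

\begin{proof}
Let $\theta'\in\cF$ attain $\Tu$. Since $\sum_kc_k\log(\theta'_k/\theta^c_k)\le0$,
\[
0\le\Tu-\theta^c\cdot T\le\sum_kt_k\int_{\theta^c_k}^{\theta'_k}\Big(1-\frac{p_k}s\Big)ds\le\sum_k|t_k|J_k,
\qquad J_k=\int_{\min_\cF\theta_k}^{\max_\cF\theta_k}\frac{|s-p_k|}{s}\,ds .
\]
Fix $k$ and write $n=N_k$ and $r=N-N_k$. Let $I_s$ be the Beta distribution function and $B$ the Beta function. By \eqref{eq:dempster} and the standard recurrences for $I_s$, the range of integration in $J_k$ contains $s$ with probability
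\[
I_s(n,r+K-1)-I_s(n+1,r)=\frac{s^n(1-s)^r}{nB(n,r)}+\sum_{j=0}^{K-2}\frac{s^n(1-s)^{r+j}}{(r+j)B(n,r+j)} .
\]
With $Y_j\sim\Beta(n,r+j)$, integration gives
\[
\bE J_k=\frac r{nN}\,\bE|Y_1-p_k|+\sum_{j=0}^{K-2}\frac{\bE|Y_{j+1}-p_k|}{N+j}.
\]
For $1\le j<K$ we have $\operatorname{Var}Y_j\le n/N^2$ and $0\le p_k-\bE Y_j\le p_kK/N$. Also $\bE|Y_j-\bE Y_j|\le2\bE Y_j\le2p_k$. Hence $\bE|Y_j-p_k|\le p_k(h_k+K/N)$. The coefficients in the last display sum to at most $1/n+K/N$, and $p_k(1/n+K/N)=(1+w_k)/N$.
\end{proof}

For a proper nonempty $S$, define
\[
\pi(S)=\frac{(N_S)_{|S|-1}\,(N-N_S)_{K-|S|-1}}{(N+1)_{K-2}},\qquad
\bar t(S)=\frac1{N_S}\sum_{k\in S}N_kt_k,\qquad
b(T)=\sum_S\pi(S)\,\bar t(S)^+ .
\]
If $N_S=0$, we set $\bar t(S)=t_k$ when $S=\{k\}$. Otherwise $\pi(S)=0$ and the term is omitted. With this convention $b(T)$ is continuous in the counts and in $T$.

\begin{thm}\label{thm:finite}
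For every data set and every $T$, with $D=\max_k|t_k|$,
\[
-D\frac{K^2}{N^2}\ \le\ \bE\Tu-\Th-\frac{b(T)}{N+K-1}\ \le\ D\bigg(\frac1N\sum_kh_k+\Big(\frac KN\Big)^{3/2}+\frac{3K^2}{N^2}\bigg).
\]
\end{thm}

\begin{proof}
By Lemma \ref{lem:zero} and continuity, we may assume that the counts are positive and $c$ is generic. A \emph{cut} is a triple $a=(S,k,\ell)$ with $c_S>0$, $k\notin S$ and $\ell\in S$. We call $\ell=\ell(a)$ its head. Write $a\in\tau^c$ if $k\to\ell$ is an arc of $\tau^c$ with sides $S^c$ and $S$. Every tree contains exactly $K-1$ cuts. By Lemma \ref{lem:cut},
\begin{equation}\label{eq:q}
\bP(a\in\tau^c)\ge q(a):=\frac{\zeta(S)\zeta(S^c)}{\zeta([K])}\,N_kN_\ell .
\end{equation}
Summing $q(a)$ over $k$ and $\ell$ gives $\pi(S)$. Since $\bar t(S)$ has the sign of $c_S$, we also get $\sum_aq(a)t_{\ell(a)}=b(T)$.

Marking one edge in \eqref{eq:cayley} gives
\[
\sum_{\{S,S^c\}}y_S^{|S|-1}y_{S^c}^{K-|S|-1}=(K-1)\,y_{[K]}^{K-2}.
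\]
Take expectations with independent $y_k\sim\Gam(N_k)$. The result is
\begin{equation}\label{eq:mass}
\sum_aq(a)=(K-1)\frac{(N)_{K-2}}{(N+1)_{K-2}}=K-1-\frac{(K-1)(K-2)}{N+K-2}.
\end{equation}
The last fraction is thus the total slack in \eqref{eq:q}. Since $\sum_ki_kt_k=\sum_{a\in\tau^c}t_{\ell(a)}$,
\[
\Big|\bE\sum_ki_kt_k-b(T)\Big|\le D\,\frac{(K-1)(K-2)}{N+K-2}.
\]
Theorem \ref{thm:tree} gives $\bE(\theta^c\cdot T)=\Th+\bE\sum_ki_kt_k/(N+K-1)$. Now apply Lemma \ref{lem:linear}, using $\sum_k(1+w_k)=2K$ and $\sum_kw_kh_k\le(K/N)\sum_k\sqrt{N_k}\le K^{3/2}N^{-1/2}$.
\end{proof}

For example, fix $K$ and $T$, and let $N\to\infty$ with the $p_k$ bounded away from zero. Applying the theorem to $T$ and $-T$ gives
\[
\bE(\Tu-\Tl)=\frac1N\sum_Sp_S^{|S|-1}(1-p_S)^{K-|S|-1}\,|\bar t(S)|+O(N^{-3/2}).
\]
The left side is the probability of ``don't know'' for $\theta\cdot T>y$, integrated over $y$.

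\section{Many categories}

Consider a sequence of pairs $(p,T)$ with $p\in\Delta$ and $K\to\infty$. Call it \emph{regular} if the following hold when $k$ is uniform on $[K]$.
\begin{enumerate}
\item The pair $(Kp_k,\,T_k-p\cdot T)$ converges in law to $(W,X)$, where $W>0$ almost surely and $\bP(X\ne0)>0$.
\item The mean of $(Kp_k)^2+(T_k-p\cdot T)^6$ stays bounded.
\end{enumerate}
By H\"older's inequality and uniform integrability, $\bE W=1$, $\bE WX=0$, the third absolute central moment of $T$ under $p$ is bounded, and its variance tends to $\sigma^2:=\bE WX^2>0$. Take independent copies $(W_j,X_j)$, put $V_m=W_1+\dots+W_m$, and define
\[
\kappa_\pm=\sum_{m\ge1}\frac1{m!}\,\bE\Big[V_m^{m-2}e^{-V_m}\,(W_1X_1+\dots+W_mX_m)^\pm\Big].
\]
The first term is $\bE[e^{-W}X^\pm]$, so $\kappa_\pm>0$. The proof of the next proposition shows that the series converge. When $W=1$, both equal the constant $\kappa$ in \eqref{eq:intro}.

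We will also need the identity
\begin{equation}\label{eq:dwass}
\sum_{m\ge1}\frac1{m!}\,\bE\big[V_m^{m-1}e^{-V_m}\big]=1 .
\end{equation}
To see it, consider a branching process with mixed Poisson$(W)$ offspring. By \cite{Dwa69}, its total size is $m$ with probability $1/m$ times the chance that $m$ independent offspring numbers sum to $m-1$. This is the $m$th term. The process is critical and nondegenerate, so it dies out.

\begin{prop}\label{prop:lln}
Suppose that the frequencies $p_k=N_k/N$ and the feature $T$ form a regular sequence, that $N/K\to\infty$, that the counts are positive, and that $c$ is generic. Then $b(T)/K\to\kappa_+$, and $K^{-1}\sum_ki_kt_k\to\kappa_+$ in probability.
\end{prop}

\begin{proof}
Theorem \ref{thm:tree} and \eqref{eq:dempster} give $(N_k+\bE i_k)/(N+K-1)=\bE\theta^c_k\le(N_k+1)/(N+1)$. So once $K\le N$,
\begin{equation}\label{eq:degree}
\sum_{a:\,\ell(a)=k}q(a)\le\bE i_k\le2+w_k,\qquad\text{and}\qquad\sum_k(2+w_k)t_k^2=O(K).
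\end{equation}

\emph{Step 1: most cuts have a small side.} Fix a large $L$ such that $L$ and $1/L$ are not atoms of $W$ or $|X|$. Call a nonempty set $A$ \emph{small} if $|A|\le L$ and every $k\in A$ has $1/L\le w_k\le L$ and $|t_k|\le L$. Uniformly over sets with $m=|A|$ and $w_A$ bounded,
\begin{equation}\label{eq:ratio}
\frac{\zeta(A^c)}{\zeta([K])}=\frac1{(N+K-m-1)_m}\prod_{j=1}^{K-m-2}\Big(1-\frac{N_A}{N+j}\Big)=(1+o(1))\,N^{-m}e^{-w_A}.
\end{equation}
For small $A$ we have $N_A\ge N/(KL)\to\infty$, so $\zeta(A)=(1+o(1))N_A^{m-2}$. Therefore
\begin{equation}\label{eq:pi}
\pi(A)=(1+o(1))\,K^{1-m}\,w_A^{m-1}e^{-w_A}.
\end{equation}
The cuts with sides $A$ and $A^c$ have total $q$-mass $\pi(A)$. By regularity, $K^{-1}\sum_{A\text{ small}}\pi(A)$ converges to the series \eqref{eq:dwass}, restricted to $m\le L$, $1/L\le W_j\le L$ and $|X_j|\le L$. Call this limit $1-\varepsilon_L$. Then $\varepsilon_L\to0$ as $L\to\infty$. By \eqref{eq:mass}, the cuts with no small side have $q$-mass $(\varepsilon_L+o(1))K$.

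\emph{Step 2: the mean.} By \eqref{eq:degree} and the Cauchy--Schwarz inequality, $b(T)=O(K)$, and the cuts with no small side contribute at most $C(\varepsilon_L+o(1))^{1/2}K$ to it. Here $C$ does not depend on $L$. A small side $A$ contributes $\pi(A)(\bar t(A)^++\bar t(A^c)^+)$, where $\bar t(A^c)=-\bar t(A)N_A/N_{A^c}=O(1/K)$. By \eqref{eq:pi}, the sum of these contributions, divided by $K$, converges to the series for $\kappa_+$ restricted as in Step 1. Letting $L\to\infty$ shows that $\kappa_+$ is finite and $b(T)/K\to\kappa_+$.

\emph{Step 3: two cuts are nearly independent.} Let the cuts $a$ and $a'$ have small sides $A$ and $A'$. Call them \emph{separated} if $A\cap A'=\emptyset$ and both edges have their other endpoint in $R=[K]\setminus(A\cup A')$. For such a pair, Lemma \ref{lem:cut} with blocks $A,A',R$ and then \eqref{eq:ratio} give
\[
\bP(a\in\tau^c,\,a'\in\tau^c)\ge q(a)q(a')\,\frac{\zeta(R)\,\zeta([K])}{\zeta(A^c)\,\zeta(A'^c)}=(1+o(1))\,q(a)q(a').
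\]
By \eqref{eq:pi}, the small sets containing a given category have total weight $O(1)$. So the pairs with small sides that are not separated have $q\otimes q$-mass $O(K)$, and the separated pairs have mass $((1-\varepsilon_L)^2+o(1))K^2$. Summed over all pairs, both $\bP(a\in\tau^c,\,a'\in\tau^c)$ and $q(a)q(a')$ give $(1+o(1))K^2$. Since $L$ is arbitrary,
\[
\sum_{a,a'}\big|\bP(a\in\tau^c,\,a'\in\tau^c)-q(a)q(a')\big|=o(K^2).
\]
Also $\sum_a|\bP(a\in\tau^c)-q(a)|=o(K)$, by \eqref{eq:q} and \eqref{eq:mass}. Expanding the square now shows, for uniformly bounded functions $f$, that
\[
\bE\Big(\sum_{a\in\tau^c}f(a)-\sum_aq(a)f(a)\Big)^2=o(K^2).
\]
Take $f(a)=t_{\ell(a)}\mathbf 1\{|t_{\ell(a)}|\le M\}$. By \eqref{eq:degree}, removing the truncation changes each sum by $O(K/M)$ in $L^1$. Letting $M\to\infty$ gives $\bE|\sum_ki_kt_k-b(T)|=o(K)$.
\end{proof}

We can now describe both endpoints.

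\begin{thm}\label{thm:limit}
Suppose that the frequencies $p_k=N_k/N$ and the feature $T$ form a regular sequence, and that $N/K\to\infty$. Then
\[
\Tu\overset d=\Th+\frac{\sigma Z_+}{\sqrt N}+(\kappa_++o_P(1))\frac KN,\qquad
\Tl\overset d=\Th+\frac{\sigma Z_-}{\sqrt N}-(\kappa_-+o_P(1))\frac KN,
\]
where each of $Z_+$ and $Z_-$ converges in law to a standard normal variable.
\end{thm}

\begin{proof}
The second formula is the first applied to $-T$. By Lemma \ref{lem:zero}, we may perturb the zero counts and $T$ so that the counts are positive, $c$ is generic and the sequence stays regular, while $\Th$ and the law of $\Tu$ move by at most $N^{-2}$, the latter in Wasserstein distance.

The numbers $|t_k|(1+w_k)$, with $k$ uniform, have bounded moment of order $3/2$. Since $W>0$ and $N/K\to\infty$, the bounded numbers $h_k$ tend to $0$ in probability. So Lemma \ref{lem:linear} gives $\bE(\Tu-\theta^c\cdot T)=o(K/N)$.

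By Theorem \ref{thm:tree}, on an enlarged probability space,
\[
\theta^c\cdot T-\Th=\frac{\sum_k\gamma_kt_k+\sum_k\gamma'_kt_k}{\sum_k(\gamma_k+\gamma'_k)},
\]
where, given $\tau^c$, the variables $\gamma_k\sim\Gam(N_k)$ and $\gamma'_k\sim\Gam(i_k)$ are independent. The denominator is $\Gam(N+K-1)$, hence $(1+o_P(1))N$. Since $\sum_kN_kt_k=0$, the logarithm of the characteristic function of $N^{-1/2}\sum_k\gamma_kt_k$ is
\[
-\sum_kN_k\log\Big(1-\frac{\mathrm i st_k}{\sqrt N}\Big)=-\frac{s^2}2\sum_kp_kt_k^2+O\Big(\frac{|s|^3}{\sqrt N}\sum_kp_k|t_k|^3\Big)\longrightarrow-\frac{s^2\sigma^2}2 .
\]
Finally, given $\tau^c$, the variable $K^{-1}\sum_k\gamma'_kt_k$ has mean $K^{-1}\sum_ki_kt_k$. Its expected conditional variance is $O(1/K)$ by \eqref{eq:degree}. By Proposition \ref{prop:lln}, it tends to $\kappa_+$ in probability.
\end{proof}

\section{Testing problems}

When $N$ is at most of order $K$, the empty categories already give a lower bound. Let $\mathbf e_\ell$ be the $\ell$th unit vector.

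\begin{prop}\label{prop:empty}
Let $O$ be the set of observed categories, let $j\in O$, and let $A$ be any set of unobserved categories. Then $\cF$ contains the point
\[
\frac{g\,\theta+\sum_{\ell\in A}\xi_\ell\,\mathbf e_\ell}{g+\sum_{\ell\in A}\xi_\ell},
\]
where $\theta\sim\Dir((N_k+\mathbf 1\{k=j\})_{k\in O})$, $g\sim\Gam(N+|O|-1)$ and $\xi_\ell\sim\operatorname{Exp}(1)$ are independent.
\end{prop}

\begin{proof}
The set $\cF$ is nonempty exactly when the polytope built from the categories in $O$ is nonempty. So the conditioning does not affect the $E_{k\ell}$ with $\ell\notin O$. Let $\theta$ maximize $\theta_j$ in the smaller polytope, and put $g=\sum_{k\in O}G_k/\theta_k$. Theorem \ref{thm:tree} and \eqref{eq:root} give the joint law of $\theta$ and $g$; the case $|O|=1$ is immediate. By \eqref{eq:eta}, the variables $\xi_\ell=g\min_{k\in O}\theta_k\eta_{k\ell}$ are independent standard exponentials given $G$ and $\theta$. The displayed point satisfies every constraint.
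\end{proof}

Now let the data be random, and let $\Phi$ be the standard normal distribution function.

\begin{thm}\label{thm:test}
Let $(\theta^0,T)$ be a regular sequence and put $\mu=\theta^0\cdot T$. Let the data be $N\to\infty$ independent draws from $\theta^0$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] Suppose that $K/\sqrt N\to\lambda\in[0,\infty]$, and fix $z\in\mathbb R$. The lower and upper probabilities of the assertion $\theta\cdot T>\Th-z\sigma/\sqrt N$ converge to
\[
\Phi(z-\lambda\kappa_-/\sigma)\qquad\text{and}\qquad\Phi(z+\lambda\kappa_+/\sigma).
\]
These agree only if $\lambda=0$. They are $0$ and $1$ if $\lambda=\infty$.
\item[(b)] Suppose that $\delta\to0$, $K\delta\to\infty$ and $N\delta/K\to\beta\in(0,\infty)$. The lower probability of the true assertion $\theta\cdot T>\mu-\delta$ tends to $0$ if $\beta<\kappa_-$, and to $1$ if $\beta>\kappa_-$.
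\end{enumerate}
\end{thm}

\begin{proof}
Note that $\bE(\Th-\mu)^2=O(1/N)$. Passing to subsequences, we may assume that $N/K\to\alpha\in[0,\infty]$.

First let $\alpha=\infty$, as is always the case in (b). We have $\bE K^{-1}\sum_k(w_k-K\theta^0_k)^2\le K/N\to0$. So along a further subsequence, $(p,T)$ is almost surely regular with the same limit $(W,X)$. Part (a) follows from Theorem \ref{thm:limit}. In (b) we have $N\delta^2\to\infty$, so the same theorem gives $\Tl=\mu-(\kappa_-/\beta+o_P(1))\delta$, which proves the claim.

Now let $\alpha<\infty$, so that $\lambda=\infty$. Apply Proposition \ref{prop:empty} with $j=x_1$ and $A=\{k:N_k=0,\ T_k>\mu\}$. The variable $K^{-1}\sum_{k\in A}(T_k-\mu)$ has mean
\[
\frac1K\sum_k(1-\theta^0_k)^N(T_k-\mu)^+\longrightarrow\bE[e^{-\alpha W}X^+]>0 .
\]
Its variance is $O(1/K)$, because the events $\{N_k=0\}$ are negatively correlated. Inserting the weights $\xi_k$ keeps the mean and adds $O(1/K)$ to the variance. Next, $\theta\cdot T-\mu$ is distributed as an average of the $T_{x_n}-\mu$ with $\Dir(2,1,\dots,1)$ weights independent of the data, so its second moment is $O(1/N)$. The denominator in Proposition \ref{prop:empty} is a Gamma variable with shape at most $N+K$. Hence
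\begin{equation}\label{eq:sparse}
\Tu\ge\mu+\frac{\bE[e^{-\alpha W}X^+]}{1+\alpha}-o_P(1).
\end{equation}
The same argument applies to $-T$. The threshold in (a) is $\mu+o_P(1)$, so the lower and upper probabilities tend to $0$ and $1$.
\end{proof}

\begin{eg}[Features of a shuffle]
Take permutations of $n$ cards, so $K=n!$, and let $n\to\infty$. Suppose that the shuffle is nearly uniform, in the sense that $K^{-1}\sum_k(K\theta^0_k-1)^2\to0$. Then $W=1$. Here are two features of the kind used in \cite[Example 1]{DW21}. Both have bounded sixth moment and $\sigma=1$.

The number of cards still directly above their original successor has a Poisson$(1)$ limit, which gives
\[
\kappa=\sum_{m\ge1}\frac1m\Big(\frac{m^me^{-m}}{m!}\Big)^2\approx0.233 .
\]
The standardized Kendall distance from the starting order has a normal limit, which gives
\[
\kappa=\frac1{\sqrt{2\pi}}\sum_{m\ge1}\frac{m^{m-3/2}e^{-m}}{m!}\approx0.247 .
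\]
Suppose that the mean of the feature exceeds its uniform value by $\delta$, with $1/n!\ll\delta\ll1$. The sample mean detects this with order $\delta^{-2}$ shuffles. By Theorem \ref{thm:test}(b), the lower probability detects it at $\kappa\,n!/\delta$ shuffles.
\end{eg}

\begin{eg}[One hundred shuffles of $52$ cards]
Let $A$ be the set of unobserved permutations that leave the top card on top, so $|A|\ge51!-100>10^{66}$. The point in Proposition \ref{prop:empty} has expected mass at most $199/10^{66}$ outside $A$. Consider the assertion that the top card stays on top with chance greater than $1-10^{-30}$. By Markov's inequality, its upper probability exceeds $1-10^{-33}$, whichever $100$ shuffles were seen.
\end{eg}

\section{Remarks}

When $W=1$ we have $e^{-1}\bE X^+\le\kappa\le\bE X^+$. The lower bound is the first term of the series. The upper bound follows from $\bE(X_1+\dots+X_m)^+\le m\,\bE X^+$ and \eqref{eq:dwass}. So the imprecision is governed by the mean absolute deviation of the feature, while the sampling error is governed by its standard deviation.

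Our results concern the full categorical model with uniform auxiliary variables on the simplex. Restricting $\theta$ to a parametric family changes the conditioning, and is not covered. Other Dempster--Shafer models can also behave differently. In the model of \cite{LMVL24}, the random set is $\{\theta:\theta_k\ge Z_k\text{ for all }k\}$ with $(Z_0,\dots,Z_K)\sim\Dir(1,N_1,\dots,N_K)$. There the expected length of the interval is $(\max T-\min T)/(N+1)$.

\begin{q}
When $N/K\to\alpha\in(0,\infty)$, we have only the lower bound \eqref{eq:sparse}. Does $\Tu-\mu$ converge in this regime, and to what?
\end{q}

\section{Earlier work}

The model is due to Dempster \cite{Dem66}. As summarized in \cite[Section 2.2]{JGED21}, his paper \cite{Dem72} finds the chance that $\cF$ covers a given point, the expected volume of $\cF$, and the Dirichlet laws of the vertices that are extreme in one coordinate. Formulas \eqref{eq:root} and \eqref{eq:dempster} and the value of $\bP(\cF\ne\emptyset)$ are therefore his. More general assertions are handled in \cite{JGED21} by simulation, and Section 4.1 of that paper observes that empty categories change the inference. Hoffman, Hannig and Zhang \cite{HHZ21} report simulations in which the gap between lower and upper $p$-values grows with the number of categories. We know of no earlier formula for $\bE\Tu$ with a general $T$, nor of a limit law for $\Tu$ as $K$ grows.

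The correspondence between vertices and spanning trees is standard in the theory of network flows \cite{AMO93}. The identity obtained by marking an edge in Cayley's formula is of Hurwitz type \cite{Pit02}. That the small side of a typical edge in a random labelled tree looks like a critical branching process goes back to Grimmett \cite{Gri80} and Aldous \cite{Ald91}. This idea guides the proof of Proposition \ref{prop:lln}.

\end{document}
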